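# Self-Timed Guidance: The Optimal Terminal Error under an Inexact Doob Process Reward

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward-guided reveal process approximates a Gibbs law by scoring a limited number of candidates. The DPRM paper (Anonymous, 2026) bounds the terminal KL error of stagewise Soft Best-of-$N$ by $T\sinh^2(\beta/2)/N$, assuming an exact process reward. We determine the best possible bound when the guidance score has error up to $\varepsilon\le1$. Let $\Lambda\le e^\beta$ bound the one-step tilt, and put $W=\Lambda\min\{T,\beta/\log\Lambda\}$. With $N$ candidates per stage on average, the minimax terminal KL error is $\Theta(\log(1+\varepsilon^2W/N))$ for $C\Lambda\le N\le cW$. It is zero for $N\ge CW$. Thus the error is bounded independently of the horizon, and for bounded $\Lambda$ the required budget is linear in $\beta$. The upper bound uses blocks that end when the estimated process reward has moved by a set amount. The lower bound covers all adaptive samplers. A change of sampler is necessary: at long horizons, no controller with bounded lookahead has a smaller limiting worst-case error than the unguided model.

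## 1. Introduction

A diffusion language model builds its output through a sequence of reveal decisions, which a terminal reward can be used to steer. The ideal target is the reward-tilted law $\nu_\beta$. A Doob $h$-transform converts this global target into a local rule that weights each candidate by its process reward (Doob, 1957; Bu et al., 2025). The DPRM paper approximates that rule by Soft Best-of-$N$ (Soft-BoN) at each of $T$ stages. Building on Verdun et al. (2025), its Theorem 3.3 gives

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)\le \frac{T\sinh^2(\beta/2)}{N}.\tag{1}$$

This bound grows with the horizon, is exponential in $\beta$, and requires the exact process reward. The last requirement is restrictive. DPRM itself uses an estimate, and its tracking theorem gives a uniform score error that need not vanish. Backtracking and particle methods tolerate such errors, but their guarantees require a number of candidates per stage that grows at least linearly in $T$ (Rohatgi et al., 2025; Golowich et al., 2026).

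We therefore ask: *what is the best bound of the form (1) when the process reward is inexact?* Let $\varepsilon$ be the score error and $\Lambda$ a bound on the one-step tilt. The answer is governed by

$$W:=\Lambda\min\Big\{T,\frac{\beta}{\log\Lambda}\Big\}.$$

For $\varepsilon\le1$ and an average budget $N\ge C\Lambda$, we obtain

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu_N)\le C\log\Big(1+\frac{\varepsilon^2W}{N}\Big),\tag{2}$$

and the error is zero once $N\ge CW$. Both statements are optimal up to absolute constants, in the sense of Theorem 3.4.

*Table 1. Guarantees with $N$ calls per stage on average.*

| Method | Process reward | Guarantee |
|---|---|---|
| Stagewise Soft-BoN (Anonymous, 2026) | exact | bound (1) |
| Stagewise rejection | exact | exact at $N=\Lambda$ |
| Whole-trajectory rejection | unused | exact at $N=e^\beta$ |
| Particle filter (Golowich et al., 2026) | bounded $\chi^2$ error | $\mathrm{TV}=O(T\sqrt{\Lambda/N})$ |
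| Particle filter with restarts (same paper) | $\varepsilon\le1$ | $\mathrm{TV}\le\delta$ at $N=O(\Lambda^2T\log\frac T\delta\log\frac1\delta)$ |
| **This paper** | $\varepsilon\le1$ | bound (2); exact at $N=CW$; matching lower bound |

The parameter $\Lambda$ adds no hypothesis, since $\Lambda=e^\beta$ is always valid. The extreme cases $\Lambda=e^\beta$ and $\varepsilon=0$ are already solved by the two rejection samplers in Table 1. Our results concern everything between them. For example, suppose that $\beta\ge1$ and that the exact process rewards of the candidates at any state differ by at most $1/\beta$. Then $W\le e\beta$. Bound (1) needs $N$ of order $Te^\beta$ to certify constant error, while $N=O(\beta)$ suffices for exact sampling from inexact scores.

Appendix A discusses further related work and the origins of our tools.

## 2. Self-Timed Guidance as a Plug-in Sampling Module

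### 2.1. A Generic View of Guided Revealing

Fix a prompt, and identify a state with its reveal history. The host starts at $s_0$. At a nonterminal state $s$, it draws an action $a$ from a finite set according to $q_0(\cdot\mid s)$ and moves to $s^a$. An action may be a position or a position–token pair. After $T$ stages, the output $X_T$ receives a reward $R(X_T)\in[0,1]$.

Let $\mathbb P_0$ be the host's path law, and define

$$h(s)=\mathbb E_0[e^{\beta R(X_T)}\mid s],\qquad \frac{d\mathbb P_\beta}{d\mathbb P_0}=\frac{h(S_T)}{h(s_0)}.$$

The corresponding output laws are $\nu_0$ and $\nu_\beta$. The exact process reward is $R^\star=\beta^{-1}\log h$.

The sampler has a fixed estimate $\widehat R$, and we write $g=e^{\beta\widehat R}$. Terminal rewards are observed, so $g=h$ at terminal states. An *instance with parameters* $(T,\beta,\Lambda,\varepsilon)$ satisfies

$$h(s^a)\le\Lambda h(s),\qquad \beta|\widehat R(s)-R^\star(s)|\le\varepsilon\tag{3}$$

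for all states and actions. We take $2\le\Lambda\le e^\beta$. If $\beta<\log2$, rescaling $R$ reduces the problem to $\beta=\log2$.

**Budget.** Initially only $s_0$ has been visited, and $g(s_0)$ is known. A *call* selects a visited nonterminal state $s$, draws $a\sim q_0(\cdot\mid s)$, visits $s^a$, and reveals $g(s^a)$. A sampler returns the output of a visited terminal state. It has *budget $N$* if it makes at most $NT$ calls in expectation on every instance. Stagewise Soft-BoN has budget $N$. Our lower bounds also allow the sampler to know $q_0$ and to choose $a$ itself.

We write $\widehat\nu$ for the output law, averaged over the sampler's randomness. We read (1) in the same way, as in Verdun et al. (2025). Conditional on frozen shortlists, the divergence can be infinite.

### 2.2. The self-timed controller

**Stage 1: choosing the blocks.** Fix $\rho>0$. A block that begins at $s$ ends at the first later state $s'$ with

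$$|\log g(s')-\log g(s)|\ge\rho,$$

or at stage $T$ if there is no such state. The controller samples the block with probability proportional to its host probability times $g(s')$. It then begins a new block at $s'$.

**Stage 2: sampling a block exactly.** Each block is an instance of the following problem.

**Definition 2.1.** A *guided tree with parameters $(\kappa,\Lambda,\gamma)$*, where $2\le\Lambda\le e^\gamma$, is a finite rooted tree of depth at most $T$. It carries a transition law $q_0$ and positive functions $H,G$ such that:

1. at each internal node, $H$ equals the $q_0$-average of its values at the children;
2. $H\le G\le\kappa H$, with $G=H$ at the leaves;
3. $H(s')\le\Lambda H(s)$ for every child $s'$ of $s$;
4. $H(s')\le e^\gamma H(s)$ for every descendant $s'$ of $s$.

Visiting a node reveals $G$ and whether the node is a leaf. The goal is to sample a leaf with probability proportional to its host probability times $H$.

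Set

$$b=\frac1{8\kappa},\quad u=60(\gamma+\log\kappa),\quad B=\Big\lceil\frac{3\Lambda u}{\log\Lambda}\Big\rceil,\quad M=24B,\quad Q=\lceil192\kappa^2BT\rceil.$$

A *particle* is a pair $(s,m)$ consisting of a node and a mass $m\in[b,1]$. A *packet* is a finite list of particles.

**Algorithm 1: Exact sampling on a guided tree**

*Update of $(s,m)$.* If $s$ is a leaf, emit it with probability $m$ and remove the particle. Otherwise make one call to obtain a child $s'$, and put $y=mG(s')/G(s)$.

- If $y>1$, *split*: replace the particle by $k=\lceil y\rceil$ copies of $(s',y/k)$.
- If $y<b$, *prune*: replace it by $(s',b)$ with probability $y/b$, and remove it otherwise.
- Otherwise replace it by $(s',y)$.

*Round on a packet $\sigma$.* Process the particles one at a time, each with all its descendants in depth-first order. Along each lineage, let $U$ be the sum of $\log k$ over the splits in this round. Stop with an *overflow* as soon as there have been $M$ emissions, or $Q$ calls, or a split that makes $U>u$. An overflow leaves two packets: the untouched particles $\sigma'$, and the unfinished descendants $\sigma''$ of the particle being processed.

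*Attempt on $\sigma$.* Toss a fair coin.

- On heads, run one round and draw a uniform index in $\{1,\dots,M\}$. Return the emission with that index, or fail if there is none.
- On tails, let $p$ denote the overflow probability. Feed the overflow indicators of independent rounds to the Bernoulli factory of Appendix B.2 to produce a coin of bias $4p$. If it shows 0, fail. Otherwise take the first overflowing round, choose one of its two packets uniformly, and run an attempt on that packet.

*Main loop.* Let $\sigma_0$ consist of $B$ copies of $(\text{root},1)$. Repeat attempts on $\sigma_0$ until one returns a leaf.

## 3. Theoretical Guarantee

Throughout, $c$ and $C$ are positive absolute constants that may change between occurrences. The symbol $\asymp$ hides only such constants.

Proposition 3.1 shows that (1) has no robust version for stagewise controllers. Theorem 3.2 gives exact sampling at a horizon-free budget, and Theorem 3.3 handles smaller budgets. Theorem 3.4, the main result, shows that these bounds are optimal.

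**Stagewise selection cannot tolerate a fixed score error.** A controller has *lookahead $d\ge1$* if it chooses actions in order, never revises them, and at stage $t$ has seen $g$ only on stages up to $t+d$. Its number of calls is unrestricted. Soft-BoN has lookahead 1 for every $N$. With $\mathrm{kl}$ denoting binary relative entropy, put

$$\Gamma(\beta)=\max_{0\le p\le1}\mathrm{kl}\Big(\frac{pe^\beta}{1-p+pe^\beta}\,\Big\|\,p\Big)\ \ge\ \frac\beta2\tanh\frac\beta4 .$$

**Proposition 3.1.** *The unguided host satisfies $\mathrm{KL}(\nu_\beta\|\nu_0)\le\Gamma(\beta)$. For fixed $\beta,\Lambda$ and $\varepsilon>0$, the minimax terminal KL error among controllers with lookahead $d$ tends to $\Gamma(\beta)$ as $T/d\to\infty$.*

The proof is in Appendix B.1. The proposition also applies to Soft-BoN on blocks of any fixed length $o(T)$.

**Exact sampling from inexact scores.** We first treat the whole trajectory as one block.

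**Theorem 3.2.** *For every $\varepsilon\ge0$, Algorithm 1 samples exactly from $\nu_\beta$ using at most $Ce^{6\varepsilon}WT$ calls in expectation. For every integer $N\ge1$, a truncated version never makes more than $NT$ calls and satisfies*

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu)\le C\beta\exp\!\big(-ce^{-8\varepsilon}N/W\big).$$

Appendix B.2 contains the proof. Its main estimate bounds the total splitting along a trajectory independently of its length, even when $g$ oscillates at every stage.

**Smaller budgets.** The next bound depends on how far the target is from the host.

**Theorem 3.3.** *Let $\varepsilon\le1$ and $\rho\ge\max\{4,\log\Lambda\}$. The self-timed controller has budget $C\Lambda\rho/\log\Lambda$ and satisfies*

$$\mathrm{KL}(\nu_\beta\,\|\,\widehat\nu)\le\frac{\varepsilon^2}{2}\Big(1+\frac{4\,\mathrm{KL}(\nu_\beta\|\nu_0)}{\rho}\Big).\tag{4}$$

The controller needs neither $\mathrm{KL}(\nu_\beta\|\nu_0)$ nor the precise value of $\varepsilon$. The proof is in Appendix B.3.

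**The optimal terminal error.** Let $\mathcal E(N)$ be the infimum, over samplers with budget $N$, of the supremum of $\mathrm{KL}(\nu_\beta\|\widehat\nu)$ over instances with parameters $(T,\beta,\Lambda,\varepsilon)$.

**Theorem 3.4 (Minimax terminal approximation).** *There are absolute constants $c,C$ such that, for all $T\ge1$, $2\le\Lambda\le e^\beta$ and $0<\varepsilon\le1$,*

$$
\begin{aligned}
\mathcal E(N)&\asymp\log\frac{\Lambda+\varepsilon^2W}{N}&&\text{if }2\le N\le c\Lambda,\\
\mathcal E(N)&\asymp\log\Big(1+\frac{\varepsilon^2W}{N}\Big)&&\text{if }C\Lambda\le N\le cW,\\
\mathcal E(N)&=0&&\text{if }N\ge CW.
\end{aligned}
$$

*The upper bound in the second line holds for every $N\ge C\Lambda$.*

So the rate $1/N$ is optimal in the window $\max\{C\Lambda,\varepsilon^2W\}\le N\le cW$, with coefficient of order $\varepsilon^2W$. Any positive score error raises the budget needed for exact sampling from at most $\Lambda$ to order $W$. The proof is in Appendix B.4.

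## 4. Conclusion, Limitation and Future Work

We replaced (1) by a bound that permits inexact process rewards, is uniform in the horizon, and is optimal jointly in $T,\beta,\Lambda,\varepsilon$ and $N$.

The results are theoretical, and the constants are large. The two transitions in Theorem 3.4 are located only up to constant factors. That theorem uses expected budgets, and we prove a deterministic cap only in Theorem 3.2. We count calls, which ignores parallel time and the fact that candidates drawn at one state can share a forward pass. The hard instances are general reveal chains with large finite candidate sets. We do not determine the optimal dependence on large $\varepsilon$, or the optimal error when the estimate is accurate only on average.

## A. Additional Related Work

**Selection with exact weights.** Approximate rejection sampling and several recent alternatives to Soft-BoN converge geometrically for bounded likelihood ratios (Block & Polyanskiy, 2023; Liu et al., 2026; Shin et al., 2026; Kurennoy et al., 2026). On whole trajectories, their worst-case scale is $e^\beta$. Applied stage by stage to inexact scores, they are subject to Proposition 3.1.

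**Imperfect process rewards.** The closest works are Rohatgi et al. (2025) and Golowich et al. (2026). The conditions in (3) are their action-level coverage and uniform accuracy conditions. The first paper adapts the walk of Sinclair & Jerrum (1989), and Jeon et al. (2026) extend it to masked diffusion. Hayes & Sinclair (2010) accelerate that walk when the errors are small. Zhu & Lu (2026) study particle methods under Bellman-error conditions. Golowich et al. also show that myopic particle filters need $\Omega(\log T/\log\log T)$ particles in the worst case.

The idea of delaying a value function, used in Proposition 3.1, is due to Rohatgi et al. Their example has constant score error and a log-reward range that grows with $T$. Ours has fixed $\beta$ and arbitrarily small error, and it identifies the exact limiting loss.

**Splitting and exact simulation.** Splitting and pruning are classical (Kahn & Harris, 1951). Our particle update is a depth-first weight-window scheme of the kind used by Grassberger (1997). Hairer & Weare (2014) construct a branching scheme that remains stable as the time step shrinks. Random block boundaries resemble adaptive resampling times (Del Moral et al., 2012).

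Bernoulli factories enter exact simulation through Asmussen et al. (1992) and Lee et al. (2014). Andrieu et al. (2012) use branching for exact path sampling, and Huber (2019) develops recursive correctness arguments. Our lower bound uses the standard hypercube method (Yu, 1997). What we add are the horizon-free estimates, the packet construction that preserves them under exact sampling, and the matching hard instances.

## B. Formal Statements and Proofs

### B.1. Proof of Proposition 3.1

For a fixed mean of $Y=e^{\beta R}\in[1,e^\beta]$, convexity shows that $\mathbb E[Y\log Y]$ is largest when $Y$ takes only the endpoint values. Hence $\mathrm{KL}(\nu_\beta\|\nu_0)\le\Gamma(\beta)$, which also bounds the minimax error from above. The stated lower estimate on $\Gamma$ comes from $p=(1+e^{\beta/2})^{-1}$.

For the minimax lower bound, fix a rational $p=j/n\in(0,1)$. Choose its denominator so large that $\Delta=(e^\beta-1)/n\le\min\{\varepsilon,1\}$. Call $1,1+\Delta,\dots,e^\beta$ the coarse points, and put $m=\lceil\sqrt d\rceil$.

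Let the actions be fair signs, and give each state an independent hidden fair sign $\xi_s$. Start with $h(s_0)=1+j\Delta$ and set

$$h(s^a)=h(s)+a\xi_s\Delta/m,$$

with two exceptions. On reaching a coarse point different from the last one visited, the walk rests for $d$ stages. On reaching $1$ or $e^\beta$, it stays there. For every choice of signs this is a $\mathbb P_0$-martingale, so it is the value function of $R=\beta^{-1}\log h(S_T)$.

At a nonterminal state of stage $t$, let $g$ be the last coarse point visited by stage $\max\{t-d,0\}$. If a new coarse point has been reached since then, it is adjacent to $g$ and the walk is still resting there. Thus $|g-h|\le\Delta$ always. Since $g,h\ge1$, condition (3) holds.

For $t<T-d$, everything the controller has seen at stage $t$ depends only on signs at stages before $t$. The sign at its current state is therefore still fair. Averaged over the signs, the process $h(S_t)$ has the same law up to stage $T-d$ as under the host.

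By the gambler's ruin formula, the expected absorption time of this walk is at most $n^2(m^2+d)/4\le5n^2d/4$. As $T/d\to\infty$, it is absorbed by stage $T-d$ with probability tending to 1. Hence

$$\mathbb E_\xi\,\widehat\nu(R=1)\to p,\qquad \nu_\beta(R=1)\to\frac{pe^\beta}{1-p+pe^\beta},$$

uniformly over controllers. Apply data processing and convexity of KL, and take the supremum over rational $p$. ∎

### B.2. The exact block sampler and Theorem 3.2

On a guided tree, let $\mathbb P_H^s$ be the path law from $s$ with transitions $q_0(s'\mid s)H(s')/H(s)$. Let $\mathrm{len}(s)$ be its expected number of steps to a leaf, and put $w=\Lambda\gamma/\log\Lambda$.

**Proposition B.1.** *Algorithm 1 returns a leaf with law $\mathbb P_H^{\mathrm{root}}$. Its number of calls $\mathcal C$ satisfies*

$$\mathbb E\,\mathcal C\le C\kappa^3w\,\mathrm{len}(\mathrm{root}),\qquad \mathbb P(\mathcal C>yT)\le Ce^{-cy/(\kappa^4w)}\quad(y\ge0).$$

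**Notation.** The *value* of a particle $(s,m)$ is

$$v=mH(s)/G(s)\in[1/(8\kappa^2),1].$$

Values are used only in the analysis. A packet's value $v(\sigma)$ is the sum of its particles' values. The packet is *admissible* if $v(\sigma)\le B$. A *free run* applies updates until no particle remains, ignoring overflows.

#### Step 1: first moments

Fix a starting particle at $s$ with value $v_0$. Along a path $s=S_0,S_1,\dots$, all its descendants at $S_t$ have the same mass $m_t$ and value $v_t$. These are determined by the path.

**Lemma B.2.** *In a free run, the expected number of descendants at a given node $S_t$ is*

$$\frac{v_0}{v_t}\,\mathbb P_H^s(\text{the path visits }S_t).\tag{5}$$

*The expected number of emissions of a leaf $x$ is $v_0\mathbb P_H^s(x)$. The expected number of calls is at most $8\kappa^2v_0\,\mathrm{len}(s)$.*

*Proof.* Given the child drawn at step $i$, the mean number of offspring is $m_{i-1}G(S_i)/(m_iG(S_{i-1}))$ in all three cases. The product of these means is $v_0H(S_t)/(v_tH(s))$. Multiplying by the host probability of the path gives (5).

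At a leaf, the emission probability is $m_t=v_t$. Each particle at an internal node makes one call, and $1/v_t\le8\kappa^2$. ∎

#### Step 2: a horizon-free bound on splitting

Along a path, let $U_t$ be the sum of $\log k$ over splits. Let $V_t$ be the sum of $\log(b/y)$ over prunes, always following the surviving particle. Let $\tau$ be the time at which the path reaches a leaf. Then

$$v_t=v_0\frac{H(S_t)}{H(s)}e^{V_t-U_t}.\tag{6}$$

**Lemma B.3.** *For every starting particle, $\mathbb E_H^s\,e^{U_\tau/3}\le4\kappa e^{2\gamma/3}$.*

*Proof.* Put $v_*=1/(4\kappa)$ and

$$F_t=e^{(2U_t-V_t)/3}(v_t+v_*).$$

We claim that $F$ is a supermartingale under the host law. Before any split or prune, a step changes the value to $\widetilde v=v_{t-1}H(S_t)/H(S_{t-1})$, whose conditional mean is $v_{t-1}$. It suffices to show that neither adjustment increases $F$.

A split gives $v_t=\widetilde v/k\ge1/(2\kappa)=2v_*$. The function $(v+v_*)v^{-2/3}$ is nondecreasing on $[2v_*,\infty)$. Therefore $k^{2/3}(v_t+v_*)\le\widetilde v+v_*$.

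A prune gives $\widetilde v<v_t\le b=v_*/2$. The function $(v+v_*)v^{-1/3}$ is nonincreasing on $(0,v_*/2]$. Therefore $(\widetilde v/v_t)^{1/3}(v_t+v_*)\le\widetilde v+v_*$. This proves the claim.

Let $Y=H(S_\tau)/H(s)\le e^\gamma$, which is the density of $\mathbb P_H^s$ with respect to the host law. By (6) and the inequality $v+v_*\ge v^{1/3}v_*^{2/3}$,

$$F_\tau\ge e^{U_\tau/3}v_0^{1/3}v_*^{2/3}Y^{1/3}\ge e^{U_\tau/3}v_0^{1/3}v_*^{2/3}e^{-2\gamma/3}Y.$$

Optional stopping now gives

$$\mathbb E_H^s\,e^{U_\tau/3}\le e^{2\gamma/3}\big[(v_0/v_*)^{2/3}+(v_*/v_0)^{1/3}\big].$$

The bracket is at most $(4\kappa)^{2/3}+(2\kappa)^{1/3}\le4\kappa$. ∎

#### Step 3: overflows

**Lemma B.4.** *A round on an admissible packet overflows with probability at most $1/8$. Both packets left by an overflow are admissible.*

*Proof.* Couple the round with a free run. By Lemma B.2 and Markov's inequality, reaching $M$ emissions has probability at most $1/24$. The same holds for reaching $Q$ calls.

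A node where $U$ first exceeds $u$ is reached by a split, so particles there have value at least $1/(2\kappa)$. By (5) and Lemma B.3, the expected number of particles at such nodes is at most

$$8\kappa^2Be^{(2\gamma-u)/3}.$$

Put $\zeta=\gamma+\log\kappa\ge\log2$. Since $B\le5e^\gamma u$, this is at most $2400\zeta e^{-18\zeta}<1/24$. A union bound proves the first claim.

The packet $\sigma'$ is a sublist of $\sigma$, so it is admissible. In depth-first order, $\sigma''$ consists of at most one current particle, together with at most $k-1$ waiting copies from each split on its path.

Each copy has value at most 1. All copies from one split together have value at most $\Lambda$. Since $(x-1)/\log x$ is increasing, the waiting copies from that split have total value at most

$$\min\{k-1,\Lambda\}\le\frac{\Lambda}{\log\Lambda}\log k.$$

The splits before the last one have $\sum\log k\le u$. Hence $v(\sigma'')\le1+\Lambda+\Lambda u/\log\Lambda\le B$. ∎

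#### Step 4: exactness and cost

We use the following case of Theorem 1 of Nacu & Peres (2005), as restated in their Section 3.

> There is an algorithm that, for every $p\in[0,1/4]$, turns independent $p$-coins into one $2p$-coin. The probability that it uses more than $n$ coins is at most $Ce^{-cn}$, uniformly in $p$.

We also use a standard tail bound. If adapted variables $Y_i\ge0$ satisfy $\mathbb E[e^{Y_i/a}\mid\text{past}]\le2$, then Markov's inequality gives, for any random index $J$,

$$\mathbb P\Big(\sum_{i\le J}Y_i>2an\Big)\le\mathbb P(J>n)+(2/e^2)^n.\tag{7}$$

Composing the doubling algorithm with itself gives a $4p$-coin for $p\le1/8$. By (7), its number of inputs has a uniform exponential tail. Because it is correct at $p=0$, it cannot return 1 without having seen a 1. Thus Algorithm 1 is well defined.

*Proof of Proposition B.1.* Let $\mu_\sigma(x)$ be the expected number of emissions of $x$ in a free run on $\sigma$. For one round, let $e(x)$ count these emissions and let $O$ be the overflow event. Completing the round to a free run gives

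$$\mu_\sigma(x)=\mathbb E\,e(x)+\mathbb E\big[\mathbf 1_O(\mu_{\sigma'}(x)+\mu_{\sigma''}(x))\big].$$

An attempt recurses with probability $2p\le1/4$, so it terminates almost surely. Let $a_\sigma(x)$ be the probability that it returns $x$. Given the overflow indicators, the first overflowing round has the law of a round conditioned on $O$. Hence

$$a_\sigma(x)=\frac{\mathbb E\,e(x)}{2M}+\mathbb E\big[\mathbf 1_O(a_{\sigma'}(x)+a_{\sigma''}(x))\big].$$

The supremum of $|a_\sigma(x)-\mu_\sigma(x)/(2M)|$ over admissible packets is finite. By Lemma B.4 it is at most a quarter of itself, so it is zero.

The initial packet has $B/\kappa\le v(\sigma_0)\le B$. By Lemma B.2, an attempt on it succeeds with probability $v(\sigma_0)/(2M)\ge1/(48\kappa)$. Conditional on success, it has the required law.

For the cost, let $f(\sigma)$, $r(\sigma)$ and $t(\sigma)$ be the expected numbers of calls in a free run, a round and an attempt. Completing a round as before, and using Wald's identity for the factory, gives

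$$
\begin{aligned}
f(\sigma)&=r(\sigma)+\mathbb E[\mathbf 1_O(f(\sigma')+f(\sigma''))],\\
t(\sigma)&\le C_0r(\sigma)+\mathbb E[\mathbf 1_O(t(\sigma')+t(\sigma''))],
\end{aligned}
$$

where $C_0$ is absolute. The function $t$ is bounded on admissible packets, because a round makes at most $Q$ calls and the recursion depth has a geometric tail. The same contraction, applied to $(t-C_0f)_+$, shows that $t\le C_0f$. By Wald's identity and Lemma B.2,

$$\mathbb E\,\mathcal C\le\frac{2M}{v(\sigma_0)}\,C_0f(\sigma_0)\le C\kappa^2B\,\mathrm{len}(\mathrm{root}).$$

Since $B\le C\kappa w$, this proves the expectation bound.

Finally, apply (7) first to the recursion levels and then to the attempts. The total number of rounds exceeds $n$ with probability at most $Ce^{-cn/\kappa}$. Each round makes at most $Q\le C\kappa^3wT$ calls, which gives the tail bound. ∎

*Proof of Theorem 3.2.* Use the whole reveal tree, with $H=h$ and with $G=e^\varepsilon g$ at internal nodes. Its parameters are $\kappa=e^{2\varepsilon}$, $\Lambda$ and $\gamma=\min\{\beta,T\log\Lambda\}$. Thus $w=W$, and Proposition B.1 gives the first claim.

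For the second, stop the algorithm if it needs more than $(N-1)T$ calls, and in that case return a fresh host trajectory. Write $\nu_\beta=\nu'+\nu''$ according to whether the exact run finishes in time or not. Let $\delta$ be the mass of $\nu''$. Then $\widehat\nu=\nu'+\delta\nu_0$ and $\nu''\le e^\beta\nu_0$. The log-sum inequality gives

$$\mathrm{KL}(\nu_\beta\|\widehat\nu)\le\sum_x\nu''(x)\log\frac{\nu''(x)}{\delta\nu_0(x)}\le\delta\Big(\beta+\log\frac1\delta\Big)\le(1+\beta)\sqrt\delta.$$

Now use the tail bound and $\beta\ge\log2$. ∎

### B.3. Proof of Theorem 3.3

**Cost.** Consider the tree of one block. Let $H(s)$ be the host expectation, from $s$, of $g$ at the end of the block. Since $h$ is a martingale and $\varepsilon\le1$, we have $h/e\le H\le eh$. Put $G=e^2g$ at internal nodes and $G=g$ at leaves.

Let $g_0$ be the value of $g$ at the start of the block. An internal node has $h\ge e^{-1-\rho}g_0$, and every node has $h\le\Lambda e^{1+\rho}g_0$. So the ratio of $H$ between a descendant and its ancestor is at most $\Lambda e^{4+2\rho}\le e^{4\rho}$.

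The block is therefore a guided tree with parameters $(e^4,e^2\Lambda,4\rho)$. By Proposition B.1, its expected cost is at most $C\Lambda\rho/\log\Lambda$ times its expected length. The block lengths sum to $T$, which proves the budget bound.

**Error per block.** Let $p^\star$ and $\widehat p$ be the laws of a block under $\mathbb P_\beta$ and under the controller. Then $\widehat p\propto p^\star e^f$, where $f=\log(g/h)\in[-\varepsilon,\varepsilon]$ is evaluated at the end of the block. By Hoeffding's lemma,

$$\mathrm{KL}(p^\star\|\widehat p)=\log\mathbb E_{p^\star}e^f-\mathbb E_{p^\star}f\le\varepsilon^2/2.$$

**Number of blocks.** Let $Y_j$ be the increment of $\log h$ over block $j$, with $Y_j=0$ after the last block. Under $\mathbb P_\beta$, we have $\mathbb E[e^{-Y_j}\mid\text{past}]=1$. With $\psi(y)=y+e^{-y}-1\ge0$, it follows that

$$\mathbb E_\beta\sum_j\psi(Y_j)=\mathbb E_\beta\log\frac{h(S_T)}{h(s_0)}=\mathrm{KL}(\nu_\beta\|\nu_0).$$

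Every block except the last has $|Y_j|\ge\rho-2\ge\rho/2\ge2$. For $|y|\ge2$ we have $\psi(y)\ge|y|/2$. Thus the expected number of blocks under $\mathbb P_\beta$ is at most $1+4\,\mathrm{KL}(\nu_\beta\|\nu_0)/\rho$.

The block boundaries are stopping times, so the KL chain rule applies block by block. Data processing then gives (4). ∎

### B.4. Proof of Theorem 3.4

Write $x=\varepsilon^2W/N$ and $D=W/\Lambda$.

#### Step 1: upper bounds

Theorem 3.2 gives $\mathcal E(N)=0$ for $N\ge CW$. For smaller $N\ge C\Lambda$, take $\rho=cN\log\Lambda/\Lambda$ in Theorem 3.3. Since $\mathrm{KL}(\nu_\beta\|\nu_0)\le D\log\Lambda$, the two cases together give

$$\mathcal E(N)\le C\varepsilon^2W/N\qquad(N\ge C\Lambda).\tag{8}$$

Next let $2\le N\le N'$. Run a sampler of budget $N'$ with probability $N/(2N')$, and run the host otherwise. This mixture has budget $N$, so

$$\mathcal E(N)\le\log(2N'/N)+\mathcal E(N').\tag{9}$$

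For the second line of the theorem, use (8) if $x\le1$. If $x>1$, use (8) and (9) with $N'=\varepsilon^2W$. For the first line, take $N'=C\Lambda+\varepsilon^2W$.

#### Step 2: the hard instances

Put

$$\lambda=\tfrac34\lfloor\Lambda\rfloor,\qquad\theta=1/\lceil8/\varepsilon\rceil.$$

Then $\max\{3/2,\Lambda/2\}\le\lambda\le3\Lambda/4$ and $\varepsilon/9\le\theta\le\varepsilon/8$. For integers $1\le J\le\ell$, define the rational numbers

$$p=\frac{J}{8\ell\lambda},\qquad\lambda_-=\frac{1-p\lambda}{1-p},\qquad p'=p+\frac{\theta}{\ell(\lambda-\lambda_-)}.$$

They satisfy

$$p\le\tfrac1{12},\qquad0<p'-p\le\frac{3\theta}{\ell\lambda}\le\tfrac14,\qquad1<\lambda_-^{-\ell}\le e^{J/7}.$$

A *lane* consists of $\ell$ stages, each with $A$ equally likely candidates. Here $A$ is a large integer with $pA$ and $p'A$ integral. A state is *active* if fewer than $J$ jumps have occurred in its lane.

At each active state, an independent uniformly random subset of the candidates is labelled as *jumps*. This subset has size $pA$ in a *neutral* lane and $p'A$ in a *favoured* lane. Jumps have multiplier $\lambda$, and the other candidates have multiplier $\lambda_-$. At inactive states all multipliers are 1.

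The mean multiplier at an active state is 1 in a neutral lane and $1+\theta/\ell$ in a favoured lane. Let $r$ be the mean product of the multipliers in a favoured lane.

**Lemma B.5.** $1+\theta/2\le r\le e^\theta$.

*Proof.* Tilt each step by its multiplier and normalize. Then $r$ is the tilted expectation of $(1+\theta/\ell)^\tau$, where $\tau\le\ell$ is the number of active stages. This gives the upper bound.

The tilted jump probability is at most $(J/8+3\theta)/\ell\le J/(2\ell)$. By Markov's inequality, fewer than $J$ jumps occur with probability at least $1/2$. On that event $\tau=\ell$, which gives the lower bound. ∎

For an integer $1\le k\le D/2$, take $J=\lfloor D/(2k)\rfloor$ and $\ell=\lfloor T/(2k)\rfloor$. Then

$$k(\ell+1)\le T,\qquad\ell\lambda J\ge\frac{TW}{32k^2}.\tag{10}$$

Draw hidden independent fair signs $\xi_1,\dots,\xi_k$. The chain has $k$ segments. Segment $j$ starts with a fair action $L_j\in\{\pm1\}$ and continues with a lane, which is favoured exactly when $L_j=\xi_j$. Pad the chain to length $T$ with trivial stages. The output records the trajectory. Define

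$$
\begin{aligned}
e^{\beta R}&=\lambda_-^{-\ell k}\times(\text{product of all multipliers}),\\
g(s)&=\lambda_-^{-\ell k}\times(\text{product of multipliers so far})\times\Big(\frac{1+r}2\Big)^{i(s)},
\end{aligned}
$$

where $i(s)$ counts the segments whose first action has not yet been chosen.

Every realization is a valid instance. First,

$$1\le e^{\beta R}\le(\lambda e^{1/7})^{Jk}\le\Lambda^D\le e^\beta.$$

Second, $h/g$ is the mean product of the remaining multipliers in the current lane, so it lies in $[1,e^\theta]$. Third, $g$ grows by at most $\lambda$ in one step, so $h$ grows by at most $\lambda e^\theta\le\Lambda$.

Under $\nu_\beta$, the signs $Z_j=\xi_jL_j$ are independent with common mean

$$\alpha=\frac{r-1}{r+1}\in[\theta/5,\theta/2].$$

#### Step 3: information gained from calls

**Lemma B.6.** *For every sampler with budget $N$, if $A$ is large enough, the lane choices $L$ in its output satisfy*

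$$I(\xi;L)\le3000\,\theta^2k^2N/W.$$

*Proof.* Condition on the sampler's private randomness, including its uniform draws of candidates. The formula for $g$ does not involve $\xi$. Thus a call reveals at most one new label.

Fix an integer $n$. During the first $n$ calls, the conditional probability that a new label is a jump, given $\xi$ and the past, has the form

$$\frac{pA-j}{A-i}\quad\text{or}\quad\frac{p'A-j}{A-i},\qquad0\le j\le i<n.$$

These converge uniformly to $p$ and $p'$ as $A\to\infty$. The conditional information in the label is at most the KL divergence of the second Bernoulli law from the first. Moreover,

$$\mathrm{kl}(p'\|p)\le\frac{(p'-p)^2}{p(1-p)}<\frac{80\theta^2}{\ell\lambda J}.$$

By the chain rule and (10), for large $A$ the first $n$ calls carry at most $2560\,\theta^2k^2N/W$ information about $\xi$.

The sampler makes further calls with probability at most $NT/n$. On that event it can gain at most $k\log2$ additional information. Choose $n$ large, and then choose $A$. ∎

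#### Step 4: from information to terminal error

Let $c_0=10^{-7}$, and suppose that $\Lambda\le N\le c_0^2W/2$. Set

$$k=\Big\lfloor\frac{c_0W}{N\sqrt{1+x}}\Big\rfloor,\qquad z=\alpha^2k.$$

Since $x\le W/N\le D$, we have $1\le k\le D/2$. Also

$$z\ge\frac{cx}{\sqrt{1+x}}\ge c\big(\sqrt{1+x}-1\big).\tag{11}$$

Let $P$ and $\widehat P$ be the laws of $Z$ under the target and the sampler, averaged over the random instance. Let $\mathsf U$ be uniform on $\{\pm1\}^k$. By convexity and data processing, the sampler's worst-case error is at least $\mathrm{KL}(P\|\widehat P)$.

If $\xi$ and $L$ were independent, $Z$ would be uniform. Hence Lemma B.6, together with $\theta\le5\alpha$ and $\alpha\le\varepsilon$, gives

$$\mathrm{KL}(\widehat P\|\mathsf U)\le I(\xi;L)\le75000\min\{c_0z,c_0^2\}\le\frac{\min\{z,1\}}{20}.\tag{12}$$

Write $d_H^2(P,P')=1-\sum\sqrt{PP'}$. Then $d_H$ is a metric and $2d_H^2\le\mathrm{KL}$. Since $P$ is a product law,

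$$d_H^2(P,\mathsf U)\ge1-(1-\alpha^2/8)^k\ge\frac{\min\{z,1\}}{10}.$$

By (12), $d_H(\widehat P,\mathsf U)\le d_H(P,\mathsf U)/2$. The triangle inequality yields

$$\mathrm{KL}(P\|\widehat P)\ge\frac{\min\{z,1\}}{20}.\tag{13}$$

For $z\ge8$, consider the event $E=\{\sum_jZ_j\ge\alpha k/2\}$. Hoeffding's inequality gives $P(E)\ge1/2$ and $\mathsf U(E)\le e^{-z/8}$. Recall that

$$\mathrm{kl}(a\|a')\ge a\log(1/a')-\log2.\tag{14}$$

Applying (14) to (12) gives $\widehat P(E)\le6/z$. Applying it again gives

$$\mathrm{KL}(P\|\widehat P)\ge\tfrac12\log(z/6)-\log2.$$

Together with (13), this shows that the error is at least $c\log(1+z)$ for every $z$. By (11) and concavity of the logarithm,

$$\mathcal E(N)\ge c\log\Big(1+\frac{\varepsilon^2W}{N}\Big)\qquad(\Lambda\le N\le c_0^2W/2).\tag{15}$$

This proves the lower bound in the second line of the theorem.

#### Step 5: budgets below $\Lambda$

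Use a single neutral lane with $\ell=T$ and $J=1$. Let $e^{\beta R}$ be $\lambda_-^{-T}$ times the product of the multipliers, and take $g=h$. The checks in Step 2 show that this is a valid instance. A target trajectory contains a jump with probability

$$1-\Big(1-\frac1{8T}\Big)^T\ge\frac19.$$

The sampler can output a jump only after finding one. For large $A$, the truncation argument of Lemma B.6 bounds the probability of finding one by $2pNT+NT/n$. For large $n$, this is at most $N/\Lambda$. By (14),

$$\mathcal E(N)\ge\tfrac19\log(\Lambda/N)-\log2.$$

For $N\le c\Lambda$, this is at least a constant times $\log(\Lambda/N)$. Finally,

$$\log\frac{\Lambda+\varepsilon^2W}{N}=\log\frac\Lambda N+\log(1+\varepsilon^2D).$$

If $D\ge2/c_0^2$, then (15) bounds the last term by $C\mathcal E(\Lambda)\le C\mathcal E(N)$. Otherwise that term is bounded by an absolute constant and is absorbed by the first. This proves the lower bound in the first line of the theorem. ∎
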